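# Nearly Canonical Coin Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A coin system is canonical if the greedy algorithm pays every amount with the fewest coins possible. Pearson [P] shows that this property can be tested in polynomial time by examining $O(n^2)$ candidate representations, where $n$ is the number of denominations. We ask whether one can also test that the greedy algorithm is always *nearly* optimal.

We show that it is coNP-complete to decide whether it always comes within one coin of the optimum, and likewise for every other fixed positive tolerance, additive or multiplicative. Nevertheless, a small test set gives estimates. If the greedy algorithm uses at most $r\ge1$ times as many coins as each of Pearson's candidates, then it is within a factor $(2r-1)^{n-2}$ of the optimum on every amount. Unless P = NP, no polynomial-time test does much better: for every $\varepsilon>0$, it is NP-hard to distinguish a worst-case ratio of at most 60 from one of at least $2^{n^{1-\varepsilon}}$. The largest *number* of wasted coins behaves differently. We approximate it in polynomial time within a factor polynomial in the input size, and show that a factor $n^{1/2-\varepsilon}$ is NP-hard to achieve.

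## 1 Introduction

The greedy way to make change is to hand over the largest coin that fits, and repeat. It can fail mildly or badly. With coins 1, 3, 4, it first fails at 6, where it wastes one coin, and it never wastes more. With coins 1, 50, 98, it first fails at 100, where it again wastes one coin. But it pays 2400 with 72 coins when 48 suffice.

The smallest counterexample therefore does not tell us how bad a system is. Our subject is the problem of finding this out from the list of denominations, written in binary.

**Definition 1** A *coin system* is a vector $C=(c_1,\dots,c_n)$ of integers with $c_1>\dots>c_n=1$ and $n\ge2$. A *representation* of $x$ is a vector $V$ of non-negative integers with $V\cdot C=x$. Its *size* $|V|$ is the sum of its entries. We write $G(x)$ for the greedy representation and $M(x)$ for one of minimum size. A vector $V$ is *greedy* if $V=G(V\cdot C)$.

As observed in [P], $G(x)$ is the lexicographically greatest representation of $x$, and it increases lexicographically with $x$. We write $U\subseteq V$ for entrywise inequality and $e_i$ for the $i$th unit vector.

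**Definition 2** The *waste* and the *ratio* of $C$ are
$$\Delta=\max_{x\ge1}\bigl(|G(x)|-|M(x)|\bigr),\qquad \rho=\max_{x\ge1}\frac{|G(x)|}{|M(x)|}.$$
The system is *canonical* if $\Delta=0$, or equivalently $\rho=1$.

Both maxima exist and are attained below $c_1^2$. Indeed, among any $c_1$ coins of value less than $c_1$, some nonempty subset sums to a multiple of $c_1$ and can be replaced by fewer coins. So for $x\ge c_1^2$, both $M(x)$ and $G(x)$ contain $c_1$. Removing it preserves the difference of their sizes and does not decrease the quotient.

Computing $M(x)$ is NP-hard [L], and so is deciding whether the greedy algorithm fails at a given $x$ [KZ]. Chang and Gill [CG] and Kozen and Zaks [KZ] bound the smallest counterexample. Pearson [P] proves that it must be the value of one of the following vectors, which gives an $O(n^3)$ test for canonicity.

**Definition 3** For $2\le i\le j\le n$, the *candidate* $P_{ij}$ is obtained from $G(c_{i-1}-1)$ by adding one to entry $j$ and setting all later entries to zero. Let $r$ be the maximum of 1 and the quotients $|G(P\cdot C)|/|P|$ over all candidates $P$.

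The percentage error of the greedy algorithm was studied by Tien and Hu [TH]. We know of no earlier result on the complexity of computing or approximating $\Delta$ or $\rho$. Hardness for a single amount does not settle the matter, as Pearson's theorem itself shows. A reduction has to control the greedy algorithm on all amounts at once.

In Section 2 we prove $r\le\rho\le(2r-1)^{n-2}$, whose case $r=1$ is Pearson's criterion. In Section 3 we enlarge the test set and approximate $\Delta$ within a factor $O(n(n+\log c_1))$. Sections 4 and 5 prove the hardness results. They show that zero is the only fixed tolerance that can be tested in polynomial time, unless P = NP. They also show that change-making stays NP-hard in systems where the greedy algorithm never wastes more than one coin.

## 2 A bound on the ratio

We will turn an arbitrary representation into the greedy one by repeatedly exchanging a candidate for the greedy representation of its value. Reduction to a normal form by exchanges is familiar from the Gröbner basis approach to integer programming [CT]. What we need is an order of exchanges that keeps the size under control.

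Let $S_i(W)=\sum_{k\ge i}w_kc_k$. A vector $W$ is greedy exactly when $S_i(W)<c_{i-1}$ for all $i\ge2$. Our first lemma is a form of Pearson's theorem that makes no reference to optimality.

**Lemma 1** *If $W$ is not greedy, there is a candidate $P=P_{ij}\subseteq W$ with $|P|\ge2$ and $c_{i-1}\le P\cdot C\le S_i(W)$.*

*Proof.* Take the largest $i$ with $S_i(W)\ge c_{i-1}$. List the coins of $W$ in positions $i,\dots,n$ in decreasing order. Let $P$ be the shortest initial part of the list with value at least $c_{i-1}$, and let $c_j$ be its last coin. Clearly $|P|\ge2$. Also
$$P\cdot C-c_j\le c_{i-1}-1<P\cdot C.$$

Run the greedy algorithm on $c_{i-1}-1$. It takes nothing before position $i$. Suppose it has agreed with $P$ before position $k$, where $i\le k\le j$. Its remainder $z$ then satisfies $S_k(P)-c_j\le z<S_k(P)$.

If $k<j$, the choice of $i$ gives $c_j\le S_{k+1}(P)<c_k$, so $\lfloor z/c_k\rfloor=p_k$. If $k=j$, then $\lfloor z/c_j\rfloor=p_j-1$. Thus $P=P_{ij}$. □

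Say that $W$ is *within $b$ of greedy* if $S_i(W)<c_{i-1}+b$ for all $i\ge2$.

**Lemma 2** *Suppose $W$ is within $b$ of greedy but is not greedy. Let $P$ be as in Lemma 1, and let $c_q$ be the largest coin not exceeding $P\cdot C$. Then $P\cdot C-c_q<b$. The vector $W'=W-P+e_q$ is within $b$ of greedy and lexicographically greater than $W$, and its last nonzero entry is no later than that of $W$.*

*Proof.* We have $q\le i-1$, so $P\cdot C-c_q\le S_i(W)-c_{i-1}<b$. For $k\le q$, the sum $S_k$ changes by $c_q-P\cdot C\le0$. For $k>q$, it can only lose coins. The remaining claims hold because $P$ is zero before position $i$. □

We call the passage from $W$ to $W'$ a *carry*. The other coins of $G(P\cdot C)$, worth less than $b$ in total, are its *change*. A carry decreases $|W|$, so repeated carries end with a greedy vector.

**Theorem 1** *Every coin system satisfies $r\le\rho\le(2r-1)^{n-2}$.*

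*Proof.* The first inequality is immediate. For the second, put the coins of any representation of $x$ in a *pile*, and start with an empty *stack*. We perform rounds $j=1,\dots,n$. At the start of round $j$, the stack is greedy and the pile has no coin larger than $c_j$.

In round $j$, move the coins $c_j$ from the pile to the stack one at a time. After each move, the stack is within $c_j$ of greedy. Perform carries until it is greedy, putting their change in the pile. All of this change consists of coins smaller than $c_j$, so none returns to the stack during this round. After round $n$, the pile is empty and the stack is $G(x)$.

Suppose there are $N$ coins altogether at the start of a round. A carry using $P$ shrinks the stack by $|P|-1$, so these numbers sum to at most $N$ over the round. The same carry increases the total number of coins by
$$|G(P\cdot C)|-|P|\le(r-1)|P|\le2(r-1)(|P|-1).$$
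The round therefore ends with at most $(2r-1)N$ coins. Round 1 has no carries, and round $n$ produces no change. Only the other $n-2$ rounds can increase the count. □

Since $2r-1\le r^2$, the $O(n^3)$ operations of Pearson's test already determine $\log\rho$ within a factor $2n$.

## 3 A polynomial-time estimate of the waste

Small waste on the candidates does not imply small waste everywhere. In the system $(2a-2,a,1)$ with $a\ge3$, the greedy algorithm uses at most one more coin than each candidate. But on $2t$ coins of value $a$, where $2t<a$, it uses $t$ more. We need tests that exchange many coins at once.

Put $c_0=2c_1^2$. For $1\le i\le n$ and $h\ge0$ with $2^hc_i<c_{i-1}$, call a bundle of $2^h$ coins $c_i$ a *roll*. The values of the rolls form a coin system $D=(d_1,\dots,d_B)$, with
$$d_1\ge c_1^2,\qquad B\le n+1+2\log_2c_1.$$
Write $G'$ for greedy representations in $D$. For $x<d_1$, the vector $G'(x)$ lists the binary digits of the entries of $G(x)$. In particular, its entries are 0 or 1, and unwrapping its rolls gives $G(x)$.

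**Definition 4** A *test vector* is formed by choosing $1\le q,l\le B$ and $0\le p\le B$, keeping only the first $p$ entries of $G'(d_q-1)$, and adding the fewest rolls $d_l$ that bring the value to at least $d_q$. Let $\gamma$ be the maximum of 0 and the numbers $|G(V\cdot C)|-|V|$, where $V$ ranges over the unwrapped test vectors.

There are $O(B^3)$ test vectors, so $\gamma$ can be computed in polynomial time. Taking $p=l-1$ shows that they include the candidates of $D$.

**Theorem 2** *Every coin system satisfies $\gamma\le\Delta\le4nB\gamma$.*

*Proof.* Again the first inequality is immediate. For the second, take a representation of some $x<c_1^2$. We will transform it into $G(x)$ by at most $4nB$ exchanges of test vectors, each of which adds at most $\gamma$ coins.

We use a pile and $n$ rounds as before, but the stack $A$ is now a greedy vector of rolls. Let $\operatorname{last}(A)$ be its last nonzero position, or 0 if it is empty. In round $j$, let $J$ be the position with $d_J=c_j$. We will maintain $\operatorname{last}(A)\le J$.

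*One step.* Suppose the pile has $t\ge1$ coins $c_j$. For $\operatorname{last}(A)\le p\le J$, consider the amounts $z$ for which $G'(z)$ agrees with $A$ in the first $p$ entries. Since $G'$ preserves order, they form an interval $[A\cdot D,y_p)$, where $y_0=\infty$. We have $y_J\le A\cdot D+c_j$. So we may choose the least $p$ in this range with
$$y_p\le A\cdot D+tc_j. \tag{1}$$
Write $y=y_p$, and note that $y\le x<d_1$.

The vectors $G'(y-1)$ and $G'(y)$ first differ at a position $q\le p$, where the former has 0 and the latter has 1. Let $Q$ be their common part before $q$. Then $y-1-Q\cdot D<d_q\le y-Q\cdot D$, and therefore
$$G'(y)=Q+e_q,\qquad G'(y-1)=Q+G'(d_q-1).$$
Hence $A-Q$ consists of the first $p$ entries of $G'(d_q-1)$. Together with $\lceil(y-A\cdot D)/c_j\rceil$ coins $c_j$, it forms a test vector with value in $[d_q,d_q+c_j)$. These coins are available in the pile by (1).

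Exchange this test vector. Its greedy representation consists of a roll $d_{q'}$ with $d_q\le d_{q'}<d_q+c_j$, and change worth less than $c_j$. Put the change in the pile and let the stack be $Q+e_{q'}$.

Since $Q+e_q$ is greedy, the stack is within $c_j$ of greedy. Apply Lemma 2 in the system $D$ until it is greedy, again putting the change in the pile. Call the resulting stack $A'$. It is lexicographically at least $G'(y)$, so
$$A'\cdot D\ge y,\qquad \operatorname{last}(A')\le q\le p. \tag{2}$$
This completes the step. It uses at least one coin $c_j$ and returns only smaller coins to the pile. In particular, $A\cdot D+tc_j$ does not increase.

*The number of steps.* If $p=\operatorname{last}(A)$, then $A$ has 1 in position $p$ and 0 in position $q$. So $q<p$, and the step strictly decreases $\operatorname{last}(A)$.

If $p>\operatorname{last}(A)$, the choice of $p$ gives $y_{p-1}>A\cdot D+tc_j$. Thus, for every $z$ from $y$ to $A\cdot D+tc_j$, the first $p$ entries of $G'(z)$ are those of $A+e_p$. By (2), $A'=A+e_p$. It also follows that position $p$ cannot satisfy (1) for the new stack. So this step strictly increases $\operatorname{last}(A)$, and the next step of the round, if there is one, is of the same kind.

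Within a round, then, $\operatorname{last}(A)$ first strictly decreases and then strictly increases. There are at most $2B$ steps per round, and $2nB$ in all.

The first exchange of a step increases the number of rolls in the stack by at most one, and each carry decreases it. So there are also at most $2nB$ carries in all. At the end the stack is $G'(x)$, which unwraps to $G(x)$. □

## 4 Coin systems from networks

For the hardness proofs we need coin systems whose behavior we can follow on every amount. We obtain them from an acyclic variant of chip-firing [BLS]. Gupta, Huang and Impagliazzo [GHI] use greedy change-making to simulate a computation on one chosen amount. Here we must also account for all the unintended amounts.

**Definition 5** A *network* has *registers* $1,\dots,R$, integer *thresholds* $\theta_i\ge2$, and non-negative integers $\tau_{ij}$ for $i<j$. An *input* $X$ places $x_i\ge0$ tokens in register $i$. The registers are processed in order, and each *fires* as often as it can. A firing of $i$ removes $\theta_i$ of its tokens and sends $\tau_{ij}$ new tokens to each $j>i$.

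Thus the number $t_i$ of firings and the number $\ell_i$ of tokens left are determined by
$$x_i+\sum_{k<i}\tau_{ki}t_k=\theta_it_i+\ell_i,\qquad0\le\ell_i<\theta_i. \tag{3}$$
The *cost* of the input is $F(X)=\sum_i(t_i+\ell_i)$. Call $g_i=1+\sum_j\tau_{ij}-\theta_i$ the *gain* of register $i$. Summing (3) gives
$$F(X)-|X|=\sum_i g_it_i. \tag{4}$$

Let $\tau=\sum_{i<j}\tau_{ij}$, and choose an integer $K\ge\tau+\sum_i(\theta_i+R)$. Define $2R$ coins by
$$u_R=1,\qquad b_i=\theta_iu_i-\sum_{j>i}\tau_{ij}u_j,\qquad u_{i}=Kb_{i+1}\quad(i<R).$$
Downward induction gives $\sum_j\tau_{ij}u_j<u_i$, and hence $b_1>u_1>b_2>\dots>b_R>u_R$. These coins can be computed in time polynomial in the binary descriptions of the network and $K$.

A coin $u_i$ stands for a token in register $i$, and a coin $b_i$ records a firing. With this reading, firing preserves value.

**Lemma 3** *This coin system has the following properties.*

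*(a) A vector with fewer than $\theta_i$ coins $u_i$ and at most $R$ coins $b_i$, for every $i$, is greedy. In particular, if no register fires more than $R$ times on input $X$, the greedy algorithm uses $F(X)$ coins for $\sum_i x_iu_i$.*

*(b) For every representation $V$, there are an input $X$ and integers $h,\beta\ge0$ such that*
$$|V|=|X|-h+\beta,\qquad |G(V\cdot C)|=F(X)-Kh+\beta,$$
*and $G(V\cdot C)$ has exactly $\ell_i$ coins $u_i$ for every $i$.*

*(c) If $F(X)\le|X|+\delta$ for all $X$, then $\Delta\le\delta$. If $F(X)\le\lambda|X|$ for all $X$, where $1\le\lambda\le K$, then $\rho\le\lambda$.*

*Proof.* For (a), let $U$ be such a vector, so that $|U|+\tau<K$. For $i<R$, its coins smaller than $u_i$ are worth at most $|U|b_{i+1}<u_i-\tau b_{i+1}$. Its coins smaller than $b_i$ are therefore worth less than $\theta_iu_i-\tau b_{i+1}\le b_i$. Its coins $u_R$ are worth less than $\theta_R=b_R$. Thus $U$ is greedy.

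For (b), consider two kinds of exchange: firing register $i$, and replacing $K$ coins $b_{i+1}$ by one coin $u_i$. Number the coins $c_1>\dots>c_{2R}$ as usual. Each $c_k$ with $k\ge2$ is removed by exactly one exchange, and we let $\Phi_k$ be the change that this exchange makes to a vector. Then $\Phi_k\cdot C=0$. The first nonzero entry of $\Phi_k$ is a 1 in position $k-1$, and its only negative entry is in position $k$.

Let $U=G(V\cdot C)$. We can eliminate entries $1,\dots,2R-1$ of $U-V$ in turn with integer multiples of the $\Phi_k$. The last entry then vanishes too, since the value is zero. So $U=V+\sum_k z_k\Phi_k$ for some integers $z_k$.

We claim that no $z_k$ is negative. The argument is in the spirit of the least action principle for sandpiles [FLP]. Put
$$U'=V+\sum_k\max(z_k,0)\Phi_k=U+\sum_k\max(-z_k,0)\Phi_k.$$
For each position $k$, at least one of these two expressions does not involve $\Phi_k$, and it shows that entry $k$ of $U'$ is non-negative. Thus $U'$ is a representation of $V\cdot C$. If some $z_k$ were negative, $U'$ would be lexicographically greater than $U$, which is impossible.

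Now let $t_i$ be the coefficient of firing $i$, and let $h_i$ be the coefficient of the exchange of the second kind that produces $u_i$, with $h_R=0$. Let $x_i$ be $h_i$ plus the number of coins $u_i$ in $V$. Since $\theta_iu_i\ge b_i$, the number $\ell_i$ of coins $u_i$ in $U$ is less than $\theta_i$. These numbers satisfy (3), so they describe the run on $X$. Counting coins gives (b), with $h=\sum h_i$ and with $\beta$ the total number of coins $b_1,\dots,b_R$ in $V$.

Part (c) follows by substituting into (b). □

## 5 Hardness

Our networks will encode independent sets. Let $\Gamma$ be a graph with $m$ vertices and independence number $\alpha$. We assume it has no isolated vertex, which can be arranged by adding a vertex adjacent to all others. For non-negative integers $\sigma_v$ on its vertices, put
$$E(\sigma)=\sum_{\text{edges }uv}\left\lfloor\frac{\sigma_u+\sigma_v}{2}\right\rfloor.$$

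**Lemma 4** $\sum_v\sigma_v\le\alpha+3E(\sigma)$.

*Proof.* An edge with $\sigma_u+\sigma_v\ge2$ satisfies $\sigma_u+\sigma_v\le3\lfloor(\sigma_u+\sigma_v)/2\rfloor$. The endpoints of all such edges therefore contribute at most $3E(\sigma)$. The remaining vertices with $\sigma_v>0$ have $\sigma_v=1$ and are independent. □

We use two published results, in their usual gap forms.

* (Zuckerman [Z].) For every $\eta>0$, it is NP-hard to distinguish graphs with $\alpha\le m^\eta$ from graphs with $\alpha\ge m^{1-\eta}$.
* (Håstad [H].) For every $\eta>0$, it is NP-hard to distinguish satisfiable CNF formulas with exactly three literals per clause from those in which no assignment satisfies more than a fraction $7/8+\eta$ of the clauses.

The *clause graph* of such a formula with $k$ clauses has a triangle of literals for each clause, and an edge between each two contradictory literals. It has $m=3k$ vertices, and $\alpha$ is the largest number of clauses that can be satisfied together. So for clause graphs it is NP-hard to distinguish $\alpha=k$ from $\alpha\le8k/9$.

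A violation of a bound on $\Delta$ or $\rho$ is certified by a representation of an amount below $c_1^2$. The completeness claims below therefore need only proofs of hardness.

**Theorem 3** *(a) For every fixed integer $\delta\ge1$, deciding whether $\Delta\le\delta$ is coNP-complete.*

*(b) For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish $\Delta=1$ from $\Delta\ge n^{1/2-\varepsilon}$.*

*(c) Deciding whether $|M(x)|<|G(x)|$ for given $C$ and $x$ is NP-hard, even for systems with $\Delta=1$.*

*Proof.* Given $\Gamma$ and an integer $k\ge3$, use the following registers, in this order.

| Register | Threshold | Tokens sent by one firing | Gain |
|---|---|---|---|
| each vertex $v$ | $\deg v+k-1$ | 1 to each incident edge, $k-1$ to the counter | $1$ |
| each edge | $2$ | none | $-1$ |
| counter | $k$ | $k-2$ to the sink | $-1$ |
| sink | $mk$ | none | negative |

We claim that the resulting coin system has
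$$\Delta=\lceil\alpha/k\rceil. \tag{5}$$

For any input, let $T=\sum_vt_v$ count the vertex firings, let $E=E(t)$, and let $t_*$ count the firings of the counter. The edges fire at least $E$ times in all, and
$$t_*\ge\lfloor(k-1)T/k\rfloor=T-\lceil T/k\rceil.$$
By (4) and Lemma 4,
$$F(X)-|X|\le T-t_*-E\le\left\lceil\frac{\alpha+3E}{k}\right\rceil-E\le\lceil\alpha/k\rceil. \tag{6}$$
Lemma 3(c) gives the upper bound in (5).

For the lower bound, give each vertex of a largest independent set exactly its threshold. No edge fires, the counter fires $\alpha-\lceil\alpha/k\rceil$ times, and the sink does not fire. Hence $F(X)-|X|=\lceil\alpha/k\rceil$, and Lemma 3(a) applies.

For (a), apply the construction to $\delta$ disjoint copies of $\Gamma$. Then $\Delta\le\delta$ if and only if $\alpha(\Gamma)\le k$.

For (b), use Zuckerman's theorem with $\eta<\varepsilon$, and take $k=\max(3,\lceil m^\eta\rceil)$. Then either $\Delta=1$ or $\Delta\ge m^{1-2\eta}/3$. Since $n=O(m^2)$, the latter exceeds $n^{1/2-\varepsilon}$ for large $m$.

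For (c), let $\Gamma$ be a clause graph with $k$ clauses. Then $\alpha\le k$, so $\Delta=1$. Let $U$ consist of one firing coin for each vertex, one token for each edge, $k-1$ firing coins for the counter, and $(k-1)(k-2)$ tokens for the sink. By Lemma 3(a), $U$ is greedy. Take $x=U\cdot C$.

If $\alpha=k$, the run just described ends with a subvector of $U$. Replacing that subvector by the input of the run saves one coin.

Conversely, suppose some representation of $x$ is smaller than $U$. Lemma 3(b) gives an input with $F(X)-|X|\ge1$ that leaves the counter empty. Thus $kt_*\ge(k-1)T$, and the first inequality of (6) yields
$$1\le T/k-E\le(\alpha+3E)/k-E\le\alpha/k.$$
So $U$ fails to be optimal exactly when the formula is satisfiable. □

The same registers, with different numbers, handle a multiplicative tolerance.

**Theorem 4** *For every fixed rational $\lambda>1$, deciding whether $\rho\le\lambda$ is coNP-complete.*

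*Proof.* Write $\lambda=1+p/q$ with $p,q$ positive integers. Given $\Gamma$ and $2\le k\le m$, use the following network, with $K\ge\lambda$. Here $s_v=2m(p+q)-2\deg v-q-1\ge0$.

| Register | Threshold | Tokens sent by one firing | Gain |
|---|---|---|---|
| each vertex $v$ | $2mq$ | 2 to each incident edge, $q$ to the counter, $s_v$ to the sink | $2mp$ |
| each edge | $4$ | none | $-3$ |
| counter | $kq$ | $kq$ to the sink | $1$ |
| sink | $2m^2(p+q)+kq$ | none | negative |

If $\alpha\ge k$, give $k$ independent vertices exactly their thresholds. They and the counter fire once each, and nothing else fires. Then $F(X)=\lambda|X|+1$, so $\rho>\lambda$ by Lemma 3(a).

Suppose $\alpha<k$. For any input, define $T,E,t_*$ as before, and let $x_*$ be the input to the counter. The edges again fire at least $E$ times. Since $|X|\ge2mqT+x_*$, equation (4) gives
$$F(X)-\lambda|X|\le t_*-3E-x_*/q.$$
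If $t_*=0$, this is at most zero. Otherwise we use $x_*\ge q(kt_*-t')$ with $t'=T$, which holds because the counter receives $x_*+qT$ tokens. Together with Lemma 4, this bounds the right side by $\alpha-(k-1)t_*\le0$. Thus $\rho\le\lambda$ by Lemma 3(c). □

To obtain an exponential gap we connect many copies of a clause graph in series. An independent set in one copy leaves every vertex of the next copy one token short of its threshold. A few more input tokens then repeat the process at twice the scale. If adjacent vertices fire, however, their edge supplies the missing token. The whole of the next copy then fires, and almost nothing is left over.

**Theorem 5** *For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish $\rho\le60$ from $\rho\ge2^{n^{1-\varepsilon}}$.*

*Proof.* Let $\Gamma$ be a clause graph with $m=3k$ vertices, where either $\alpha=k$ or $\alpha\le8k/9$. By repeating all the clauses we may assume that $k$ is large. Put
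$$L=m^{\lceil2/\varepsilon\rceil},\qquad N=4^Lm^2,\qquad N_s=2^{s-1}N.$$
The network has stages $s=1,\dots,L$. Stage $s$ has the following registers, in this order.

| Register | Threshold | Tokens sent by one firing |
|---|---|---|
| each vertex | $N_s$ | $m$ to each incident edge and $3N_s$ to the counter, all in stage $s$ |
| each edge | $2m$ | 1 to each vertex of stage $s+1$ |
| counter | $mN_s$ | $N_{s+1}-1$ to each vertex of stage $s+1$ |

The edges and counter of stage $L$ send nothing. All the numbers have polynomially many bits, and $K\ge60$. There are $n\le2Lm^2$ coins, so $L-1\ge n^{1-\varepsilon}$ for large $m$.

*Suppose $\alpha=k$.* Fix an independent set of size $k$. Give each of its vertices $N$ tokens in stage 1 and one token in every later stage. By induction, in each stage exactly these $k$ vertices and the counter fire, once each. In stage $L$, the other $2k$ vertices keep $N_L-1$ tokens each. By Lemma 3(a),
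$$\rho\ge\frac{2k(N_L-1)}{k(N+L-1)}\ge2^{L-1}.$$

*Suppose $\alpha\le8k/9$.* By Lemma 3(c), it suffices to prove $F(X)\le60|X|$ for every input $X$.

In stage $s$, let $X_s,Y_s,Z_s$ be the total inputs to the vertices, the edges and the counter. Let $T_s,P_s,Q_s$ be their respective total numbers of firings. Every vertex of stage $s$ receives the same number $y_s$ of tokens from the preceding stage. Here $y_1=0$ and
$$y_{s+1}=Q_sN_{s+1}+P_s-Q_s. \tag{7}$$
Write $y_s=h_sN_s+w_s$ with $0\le w_s<N_s$.

Fix a stage $s$. Its vertex $v$ fires $h_s+\sigma_v$ times for some $\sigma_v\ge0$. Put $S=\sum_v\sigma_v$ and $E=E(\sigma)$. The counter receives $Z_s+3N_s(mh_s+S)$ tokens, so $Q_s=3h_s+a$ for some $a\ge0$. Writing $\ell_*$ for the tokens left in the counter, we have
$$N_sS+\sum_v\ell_v=X_s+mw_s,\qquad amN_s+\ell_*=Z_s+3N_sS. \tag{8}$$
The edge $uv$ fires at least $h_s+\lfloor(\sigma_u+\sigma_v)/2\rfloor$ times. There are at least three edges, so $P_s\ge3h_s+E$.

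The main point is that a large remainder in the next stage must be paid for in this one. For $s<L$ we claim that
$$mw_{s+1}\le18Z_s+mP_s. \tag{9}$$
If $P_s\ge Q_s$, then (7) gives $w_{s+1}\le P_s$, and (9) holds. Otherwise $a\ge E+1$. By (8) and Lemma 4,
$$Z_s\ge3N_s(ka-S)\ge3N_s\bigl(k-\alpha+(k-3)E\bigr)\ge mN_s/9.$$
Hence $mw_{s+1}<2mN_s\le18Z_s$, which proves (9).

We can now add up the cost. By (8) and $3h_s\le T_s$, the vertices and counter of stage $s$ contribute
$$T_s+\sum_v\ell_v+3h_s+a+\ell_*\le2T_s+Z_s+3(X_s+mw_s).$$
The edges of the stage receive $I_s\le Y_s+m^2T_s$ tokens and contribute $I_s-(2m-1)P_s$. Even after adding $3mP_s$, this is at most $2I_s$, because $2mP_s\le I_s$. Summing over the stages and using (9) and $w_1=0$, we obtain
$$F(X)\le\sum_s(3X_s+2Y_s+55Z_s)+(2m^2+2)\sum_sT_s. \tag{10}$$

It remains to bound the vertex firings. We have $T_1\le X_1/N$. Also $mQ_s\le Z_s/N+3T_s$ and $mP_s\le(Y_s+m^2T_s)/2$. So (7) gives
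$$T_{s+1}\le\frac{X_{s+1}}N+mQ_s+\frac{mP_s}N\le\frac{|X|}N+4T_s.$$
It follows that $\sum_sT_s\le4^L|X|/N=|X|/m^2$. Substituting in (10) gives $F(X)\le58|X|$. □

Thus, unless P = NP, no polynomial-time algorithm approximates $\log\rho$ within a factor $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$. By Theorem 1, Pearson's candidates achieve the factor $2n$.

Two gaps remain. For $\Delta$, we have not determined where the best polynomial-time factor lies between $n^{1/2-\varepsilon}$ and $O(n(n+\log c_1))$. We also have not optimized the constant 60 in Theorem 5, and do not know whether every constant greater than 1 would serve.
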